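\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[Batch sojourn time under Processor Sharing]{The tail of the sojourn time of a geometric batch in an $M^{[X]}/M/1$ Processor Sharing queue: a short proof and a corrected prefactor}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study the stationary $M^{[X]}/M/1$ Processor Sharing queue with load less than one and geometric batch sizes of parameter $q\in(0,1)$. We give a short, self-contained derivation of the exact tail asymptotics of the sojourn time $\Omega$ of a batch. In particular, $\P(\Omega>x)\sim \P(\omega>x)/(1-q)$ as $x\to\infty$, where $\omega$ is the sojourn time of an arbitrary job. This proves the main theorem of Guillemin, Simonian, Nasri and Quintuna Rodriguez (2021) with one correction: their order of decay is right, but their constant prefactor is too large for all admissible parameters. The proof uses only the first two binomial moments of the number of unfinished jobs of the batch, and both come from one linear differential equation with constant coefficients.
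\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This paper deals with the $M^{[X]}/M/1$ Processor Sharing (PS) queue with geometric batches. Batches arrive at the epochs of a Poisson process of rate $\rho>0$. Their sizes are independent copies of a variable $B$ with $\P(B=b)=(1-q)q^{b-1}$, $b\geq1$, where $q\in(0,1)$. Service requirements are independent and exponential with mean one, and a server of unit capacity works on all jobs present at the same rate. We assume $\rho+q<1$ and take the system in its stationary regime. Throughout, we write
\[
\mu=1-q,\qquad \gamma=\sqrt{\rho\mu},\qquad \sigma_q^\pm=-(\sqrt\mu\mp\sqrt\rho)^2,\qquad \kappa=\frac{\sqrt\mu+\sqrt\rho}{\sqrt\mu-\sqrt\rho},
\]
so that $\rho<\gamma<\mu$.

For single arrivals, the tail of the sojourn time is classical. It follows from the results of Pollaczek \cite{Pollaczek} and Flatto \cite{Flatto} on service in random order, through the equivalence described in \cite{BBMN}; see also \cite{GB} for a spectral approach. For batch arrivals, Kleinrock \emph{et al.} \cite{KMR} studied the mean sojourn time of a job. In the geometric case, Guillemin, Quintuna Rodriguez and Simonian \cite{GQS} found the distribution of the sojourn time $\omega$ of an arbitrary job. Their tail estimate, as recalled in \cite[Equation~(2)]{GSNQ}, reads
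\begin{equation}
\label{jobtail}
\P(\omega>x)\sim\frac{2(1-\rho-q)(1-q)}{(\sigma_q^+)^2}\,e^{\kappa}\,\mathcal D_q(x),\qquad x\to\infty,
\end{equation}
where
\begin{equation}
\label{defD}
\mathcal D_q(x)=\frac{1}{2^{1/3}\sqrt3}\left(\frac{\pi}{\gamma x}\right)^{5/6}\exp\left(\sigma_q^+x-3\left(\frac\pi2\right)^{2/3}(\gamma x)^{1/3}\right).
\end{equation}

Our subject is the sojourn time of a whole batch. Tag an arriving batch of size $B$, let $\omega_1,\dots,\omega_B$ be the sojourn times of its jobs, and set
\[
\Omega=\max_{1\leq j\leq B}\omega_j .
\]
The exponential decay rate of $\P(\Omega>x)$ was identified in \cite{ITC}, where an approximation was also proposed. The Laplace transform of $\Omega$ was computed in \cite{LT} (see also \cite{PartII}) by solving a partial differential equation and an infinite triangular system with hypergeometric coefficients. The result contains double integrals of an implicitly defined function.

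The closest work is that of Guillemin, Simonian, Nasri and Quintuna Rodriguez \cite{GSNQ}. They assume that this transform continues analytically to a cut plane and estimate the inverses of three of its terms separately. Their main result \cite[Theorem~2]{GSNQ} states that $\P(\Omega>x)/\mathcal D_q(x)$ tends to an explicit positive constant. We know of no other derivation of it.

We prove here that $\P(\Omega>x)/\mathcal D_q(x)$ does tend to an explicit positive constant, for the same full range of parameters, and that
\[
\lim_{x\to\infty}\frac{\P(\Omega>x)}{\P(\omega>x)}=\frac1{1-q}=\E(B).
\]
\emph{The constant is not the one printed in \cite{GSNQ}.} The printed value is strictly larger for all admissible $\rho$ and $q$, and is in fact incompatible with Equation~\eqref{jobtail} and the union bound (Section~\ref{sec:prefactor}). Theorem~\ref{main} below is thus the corrected form of \cite[Theorem~2]{GSNQ}.

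The idea is to count jobs instead of working with their maximum. Let $K(x)$ be the number of indices $j$ with $\omega_j>x$, and let
\[
M_k(x)=\E\binom{K(x)}{k}.
\]
The law of $\omega$ is the average over all jobs, so $\P(\omega>x)=M_1(x)/\E(B)$. Every integer $K\geq0$ satisfies $K-\binom K2\leq \mathbf 1_{\{K\geq1\}}\leq K$, which gives the Bonferroni inequalities
\begin{equation}
\label{bonferroni}
M_1(x)-M_2(x)\leq\P(\Omega>x)\leq M_1(x)=\frac{\P(\omega>x)}{1-q}.
\end{equation}
It is therefore enough to estimate $M_1$ and to show that $M_2$ is negligible. These two quantities involve only the \emph{first} departure among one or two marked jobs, which is much easier to handle than the last departure of a batch.

The analytic tools are a linear differential equation with constant coefficients, Cauchy's formula, the Fourier transform of $1/\cosh$, and Laplace's method. No result of \cite{GQS,LT,GSNQ} is used. In particular, Equation~\eqref{jobtail} and the analytic continuation that we need are both proved.

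Several ideas are borrowed. The formula of Lemma~\ref{lem:first} was suggested by the classical representation of a PS queue as a time-changed branching process; see \cite{Grishechkin}, which allows batch arrivals, and \cite{CMT} for the sojourn time transform in the $M/M/1$-PS queue. Our handling of the resulting integral is modeled on Szeg\H{o}'s proof of the orthogonality of the Pollaczek polynomials \cite{Szego}. The inversion along the cut and the final use of Laplace's method follow \cite{GSNQ}.

The paper is arranged as follows. Section~\ref{sec:prelim} computes the Laplace transforms associated with $M_1$ and $M_2$. Section~\ref{sec:inversion} inverts them, proves the main theorem and compares the two prefactors. Section~\ref{sec:conclusion} concludes. The two arguments based on contour integration are given in the appendices.

\section{Preliminary results}
\label{sec:prelim}

While the queue is not empty, departures occur at rate one and the departing job is uniform among those present. Let $N$ be the number of jobs found by the tagged batch. It is independent of $B$ and, since arrivals are Poisson, it has the stationary law. Balancing the flows across each level gives $\P(N=n+1)=\rho\sum_{j\leq n}\P(N=j)q^{n-j}$. Hence, for $0<z\leq1$ and $k\geq1$,
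\begin{equation}
\label{pgf}
\E(z^N)=\frac{\mu-\rho}{\mu}\,\frac{1-qz}{1-(\rho+q)z},\qquad
\E\left(\binom Bk z^{B-k}\right)=\frac{\mu q^{k-1}}{(1-qz)^{k+1}},
\end{equation}
the second identity being the negative binomial series.

Fix $s>0$. Let $A=A(t)$ be the solution of
\begin{equation}
\label{ode}
A''=(s+\rho+\mu)A'-\rho\mu A,\qquad A(0)=1,\quad A'(0)=\mu,
\end{equation}
and put $G=A'+qA$.

\begin{lemma}
\label{lem:first}
Start the queue with $k\geq1$ marked jobs and $n\geq0$ other jobs, and let $T_{n,k}$ be the time of the first departure of a marked job. Then
\begin{equation}
\label{firstdep}
\E\left(e^{-sT_{n,k}}\right)=k\int_0^\infty\frac{A^nA'}{G^{n+k+1}}\,dt .
\end{equation}
Moreover, $G\geq A\geq e^{\mu t}$ and $A'>0$ for $t\geq0$.
\end{lemma}

\begin{proof}
The characteristic polynomial of Equation~\eqref{ode} takes the value $-s\mu<0$ at $\mu$, so it has real roots $\lambda_-<\lambda_+$. The function $G-A=A'-\mu A$ solves the same equation, with value $0$ and derivative $s\mu$ at $t=0$. It is therefore a positive multiple of $e^{\lambda_+t}-e^{\lambda_-t}$. Thus $A'\geq\mu A$ for $t\geq0$, and the stated inequalities follow.

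Conditioning on the first event shows that $f_n=\E(e^{-sT_{n,k}})$ satisfies
\begin{equation}
\label{rec}
(s+\rho+1)f_n=\rho\,\E(f_{n+B})+\frac{n}{n+k}f_{n-1}+\frac{k}{n+k},\qquad n\geq0,
\end{equation}
where the term in $f_{n-1}$ is absent for $n=0$. This system has only one bounded solution, because the difference $h$ of two such solutions satisfies $(s+\rho+1)\|h\|_\infty\leq(\rho+1)\|h\|_\infty$.

Let $\psi_n$ be the integrand in Equation~\eqref{firstdep}. Since $0\leq\psi_n\leq A'/A^{k+1}$, the numbers $k\int_0^\infty\psi_n\,dt$ lie in $[0,1]$. From $\E((A/G)^B)=\mu A/A'$ we get $\E(\psi_{n+B})=\mu A^{n+1}/G^{n+k+1}$. Equation~\eqref{ode} gives $G'=(s+\rho+1)A'-\rho\mu A$. Consequently
\[
\left(\frac{A^n}{G^{n+k}}\right)'=n\psi_{n-1}-(n+k)\bigl((s+\rho+1)\psi_n-\rho\,\E(\psi_{n+B})\bigr).
\]
The function $A^n/G^{n+k}$ equals $1$ at $t=0$ and tends to $0$ at infinity. Integrating over $(0,\infty)$ and multiplying by $k/(n+k)$, we see that the sequence $k\int_0^\infty\psi_n\,dt$ solves Equation~\eqref{rec}. It therefore equals $f_n$.
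\end{proof}

Define a measure $\nu_k$ on $(0,\infty)$, of finite mass $\E\binom Bk$, by
\[
\nu_k(\,\cdot\,)=\E\sum_{S\subset\{1,\dots,B\},\ |S|=k}\mathbf 1_{\{\min_{j\in S}\omega_j\,\in\,\cdot\,\}} .
\]
Then $M_k(x)=\nu_k((x,\infty))$. To express the transform $\nu_k^*(s)=\int e^{-sx}\nu_k(dx)$, set $c=(s+\rho+\mu)/2$, $r=\sqrt{c^2-\gamma^2}$ and
\begin{equation}
\label{defbeta}
\beta_0=\frac cr,\qquad \beta_1=\frac{(\mu+\rho)c-2\rho\mu}{(\mu-\rho)r},\qquad \beta_2=\frac{c-\rho}{r}.
\end{equation}

\begin{lemma}
\label{lem:transform}
Let $a_1=1$ and $a_2=2q/\mu$. For $k=1,2$ and $s>0$,
\begin{equation}
\label{transform}
\nu_k^*(s)=\frac{a_k}{r}\,I_k(s),\qquad I_k(s)=\int_0^\infty\prod_{j=1}^k\frac{e^{-\beta_0u}}{\cosh u+\beta_j\sinh u}\,du .
\end{equation}
\end{lemma}

\begin{proof}
Given $N$ and $B$, each of the $\binom Bk$ minima in the definition of $\nu_k$ is distributed as $T_{N+B-k,k}$. We apply Lemma~\ref{lem:first} and then Equation~\eqref{pgf} at $z=A/G$, for which $1-qz=A'/G$ and $1-(\rho+q)z=(A'-\rho A)/G$. All terms being nonnegative, we obtain
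\[
\nu_k^*(s)=k\int_0^\infty\E\left(\binom Bk z^{N+B-k}\right)\frac{A'\,dt}{G^{k+1}}
=\int_0^\infty\frac{kq^{k-1}(\mu-\rho)\,dt}{(A'-\rho A)(A')^{k-1}} .
\]
The characteristic roots of Equation~\eqref{ode} are $c\pm r$. Comparing values and derivatives at $t=0$ gives
\[
A'-\rho A=(\mu-\rho)e^{ct}(\cosh rt+\beta_1\sinh rt),\qquad A'=\mu e^{ct}(\cosh rt+\beta_2\sinh rt).
\]
It remains to substitute $u=rt$.
\end{proof}

\begin{remark}
Although we do not need it, Lemma~\ref{lem:first} also gives the transform of $\Omega$ as a single integral. By inclusion--exclusion,
\begin{align*}
\E(e^{-s\Omega}\mid N=n,B=b)&=\sum_{k=1}^b(-1)^{k-1}\binom bk\E\left(e^{-sT_{n+b-k,k}}\right)\\
&=b\int_0^\infty\frac{A^n(A-1)^{b-1}A'}{G^{n+b+1}}\,dt .
\end{align*}
Averaging over $N$ and $B$ with Equation~\eqref{pgf} yields, for $s>0$,
\[
\E(e^{-s\Omega})=(\mu-\rho)\int_0^\infty\left(\frac{A'}{A'+q}\right)^2\frac{dt}{A'-\rho A}.
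\]
\end{remark}

\section{Laplace transform inversion}
\label{sec:inversion}

\subsection{Main result}

\begin{theorem}
\label{main}
Let $q\in(0,1)$ and $0<\rho<1-q$. As $x\to\infty$,
\begin{equation}
\label{maineq}
\P(\Omega>x)\sim\frac{\P(\omega>x)}{1-q}\sim\frac{2(1-\rho-q)}{(\sigma_q^+)^2}\exp\left(\frac{\sqrt{1-q}+\sqrt\rho}{\sqrt{1-q}-\sqrt\rho}\right)\mathcal D_q(x),
\end{equation}
with $\mathcal D_q(x)$ as in Equation~\eqref{defD}. Moreover, $\P(K(x)=1\mid\Omega>x)\to1$.
\end{theorem}

We shall write $M_1$ and $M_2$ as integrals over the segment $[\sigma_q^-,\sigma_q^+]$, parametrized by
\[
s(\theta)=-\rho-\mu+2\gamma\cos\theta,\qquad 0\leq\theta\leq\pi .
\]
The next lemma, a variant of \cite[Lemma~4]{GSNQ}, shows how $\mathcal D_q$ arises from such integrals.

\begin{lemma}
\label{lem:laplace}
Let $f$ be bounded and measurable on $(0,\pi)$, and suppose that $f(\theta)=(\ell+o(1))\,\theta e^{-\pi/\theta}$ as $\theta\to0$, where $\ell$ may be zero. Then, as $x\to\infty$,
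\[
\int_0^\pi f(\theta)e^{s(\theta)x}\,d\theta=(\ell+o(1))\,\mathcal D_q(x).
\]
\end{lemma}

\begin{proof}
The range $\theta\geq\pi/2$ contributes $O(e^{(\sigma_q^+-2\gamma)x})=o(\mathcal D_q(x))$. For $\theta<\pi/2$ put $y=2\sin(\theta/2)$, so that $s(\theta)=\sigma_q^+-\gamma y^2$. Since $\theta=y+O(y^3)$ and $d\theta=dy/\cos(\theta/2)$, we have $f(\theta)\,d\theta=g(y)\,ye^{-\pi/y}\,dy$ with $g$ bounded and $g(0+)=\ell$. Extend $g$ by zero for $y\geq\sqrt2$. With $\varepsilon=(\pi/(2\gamma x))^{1/3}$ and $y=\varepsilon t$, this range contributes
\[
e^{\sigma_q^+x}\varepsilon^2\int_0^\infty g(\varepsilon t)\,t\,e^{-\pi H(t)/\varepsilon}\,dt,\qquad H(t)=\frac1t+\frac{t^2}2 .
\]
The function $H$ has its unique minimum at $t=1$, where $H(1)=3/2$ and $H''(1)=3$. Outside $[1/2,2]$ we have $H>2$, so that part of the integral is $O(e^{-2\pi/\varepsilon})$. On $[1/2,2]$, $g(\varepsilon t)$ tends to $\ell$ uniformly. By Laplace's method, the displayed expression equals
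\[
(\ell+o(1))\,\varepsilon^2\sqrt{\frac{2\varepsilon}{3}}\,\exp\left(\sigma_q^+x-\frac{3\pi}{2\varepsilon}\right)=(\ell+o(1))\,\mathcal D_q(x).\qedhere
\]
\end{proof}

\subsection{The inverse transforms and their kernels}

For $\theta\in(0,\pi)$, define angles $\phi_1,\phi_2\in(0,\pi)$ by
\begin{equation}
\label{defphi}
\cot\phi_1=\frac{(\mu+\rho)\cos\theta-2\gamma}{(\mu-\rho)\sin\theta},\qquad \cot\phi_2=\frac{\gamma\cos\theta-\rho}{\gamma\sin\theta},
\end{equation}
and set, for $k=1,2$,
\begin{equation}
\label{defJ}
J_k(\theta)=\int_{-\infty}^{\infty}\prod_{j=1}^k\frac{e^{iu\cot\theta}\sin\phi_j}{\sin(\phi_j-iu)}\,du .
\end{equation}
Cauchy's formula applied to Equation~\eqref{transform} gives the following representation, proved in Appendix~\ref{app:inversion}.

\begin{lemma}
\label{lem:inversion}
For $k=1,2$, we have $|J_k|\leq\pi$ and
\begin{equation}
\label{repM}
M_k(x)=\frac{a_k}{\pi}\int_0^\pi\frac{J_k(\theta)}{|s(\theta)|}\,e^{s(\theta)x}\,d\theta,\qquad x\geq0 .
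\end{equation}
\end{lemma}

Both kernels are estimated by shifting the line of integration in Equation~\eqref{defJ}; see Appendix~\ref{app:kernels}.

\begin{lemma}
\label{lem:kernels}
As $\theta\to0$,
\[
J_1(\theta)\sim2\pi\kappa e^{\kappa}\,\theta e^{-\pi/\theta}\qquad\text{and}\qquad J_2(\theta)=o\bigl(\theta e^{-\pi/\theta}\bigr).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{main}}

Apply Lemma~\ref{lem:laplace} to $f(\theta)=a_kJ_k(\theta)/(\pi|s(\theta)|)$, which is bounded because $|s(\theta)|\geq|s(0)|=|\sigma_q^+|>0$. By Lemmas~\ref{lem:inversion} and~\ref{lem:kernels},
\[
M_1(x)\sim\frac{2\kappa e^\kappa}{|\sigma_q^+|}\,\mathcal D_q(x),\qquad M_2(x)=o(\mathcal D_q(x)).
\]
Since $\kappa=(1-\rho-q)/|\sigma_q^+|$, Equation~\eqref{maineq} follows from the inequalities~\eqref{bonferroni}. The last assertion holds because $\P(K(x)\geq2)\leq M_2(x)=o(\P(\Omega>x))$. \qed

\subsection{Comparison with the earlier prefactor}
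\label{sec:prefactor}

In \cite[Theorem~2]{GSNQ}, the coefficient of $\mathcal D_q(x)$ is given as
\begin{equation}
\label{printed}
\frac{1-\rho-q}{|\sigma_q^+|(\rho+q)q}\left(\eta^{(1)}+\eta^{(2)}+\eta^{(3)}\right).
\end{equation}
In our notation, and with $p=\gamma/(q+\gamma)$, the three terms are
\begin{gather*}
\eta^{(1)}=\frac{2q(\rho+q+2q\gamma/\mu)}{\mu-\gamma}\,e^{\mu/(\mu-\gamma)},\qquad
\eta^{(2)}=\frac{2q(\rho+q)}{|\sigma_q^+|}\,e^\kappa,\\
\eta^{(3)}=-\frac{2q(\rho+q)}{\mu-\gamma}\,p\,e^{p/(\mu-\gamma)}.
\end{gather*}
The term $\eta^{(2)}$ alone gives the constant of Theorem~\ref{main}, so the other two would have to cancel. They do not: $\gamma<\mu$ implies $p<\mu/(q+\mu)=\mu<1$, whence $\eta^{(1)}+\eta^{(3)}>0$. The value~\eqref{printed} therefore exceeds the upper bound provided by \eqref{jobtail} and \eqref{bonferroni}. For $q=1/2$ and $\rho=1/8$, for instance, the correct constant is $48e^3$, and \eqref{printed} is about $30\%$ larger.

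One invalid step occurs in the evaluation of $\eta^{(3)}$ in \cite[Appendix~D]{GSNQ}. The function denoted there by $Z(s;\rho+q,q/(\rho+q);y)$ is taken to be exponentially small along a whole path of integration starting at $y=\rho+q$. At that point, however, it equals $q/(\rho+q)$ for every $s$.

\section{Conclusion}
\label{sec:conclusion}

In the stable $M^{[X]}/M/1$-PS queue with geometric batches, the union bound over the jobs of a batch is asymptotically exact. A batch that stays for a very long time has, with probability tending to one, a single job left. The practical conclusion of \cite{GSNQ}, that batches and jobs have tails of the same order, is confirmed, and the limiting ratio is the mean batch size whatever the load.

\appendix

\section{Proof of Lemma~\ref{lem:inversion}}
\label{app:inversion}

We first continue Equation~\eqref{transform} to $s\in\mathbb C\setminus[\sigma_q^-,\sigma_q^+]$, that is, to $c\notin[-\gamma,\gamma]$. In this domain $(c-\gamma)/(c+\gamma)\notin(-\infty,0]$, so its principal square root $w$ is analytic and has positive real part. The function $r=(c+\gamma)w$ continues $\sqrt{c^2-\gamma^2}$, and
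\[
\frac{c-\gamma}{r}=w,\qquad \frac{c+\gamma}{r}=\frac1w .
\]
For $c_0\in[-\gamma,\gamma]$, the ratio $(c-c_0)/r$ is a convex combination of $w$ and $1/w$, so it also has positive real part. By Equation~\eqref{defbeta}, $\beta_0,\beta_1,\beta_2$ are positive multiples of such ratios, with $c_0=0$, $2\rho\mu/(\rho+\mu)$ and $\rho$, respectively. Hence
\[
\left|\frac{e^{-\beta_0u}}{\cosh u+\beta_j\sinh u}\right|\leq\frac1{\cosh u},\qquad u\geq0,\quad j=1,2.
\]
It follows that $I_k$ is analytic in the cut plane, with $|I_k|\leq\pi/2$. Thus $\nu_k^*$ extends analytically to the cut plane and satisfies
\begin{equation}
\label{bound}
|\nu_k^*(s)|\leq\pi a_k\,|s-\sigma_q^-|^{-1/2}\,|s-\sigma_q^+|^{-1/2}.
\end{equation}

Now let $s\to s(\theta)\pm0i$ with $0<\theta<\pi$. Then $c\to\gamma\cos\theta$ and $r\to\pm i\gamma\sin\theta$, so that $\beta_0\to\mp i\cot\theta$ and $\beta_j\to\mp i\cot\phi_j$ for $j=1,2$. We also have
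\[
\cosh u\mp i\cot\phi\,\sinh u=\frac{\sin(\phi\mp iu)}{\sin\phi}.
\]
By dominated convergence, $I_k(s(\theta)+0i)$ is the part of the integral~\eqref{defJ} over $u>0$, and $I_k(s(\theta)-0i)$ is the part over $u<0$. In particular, $|J_k|\leq\pi$. Since $r$ changes sign across the cut, the two parts add up in the jump of $\nu_k^*$:
\[
\nu_k^*(s(\theta)+0i)-\nu_k^*(s(\theta)-0i)=\frac{a_kJ_k(\theta)}{i\gamma\sin\theta}.
\]

Apply Cauchy's formula in the cut plane and shrink the contour onto the cut. By the bound~\eqref{bound}, a large circle and small circles around $\sigma_q^\pm$ contribute nothing in the limit, and dominated convergence applies on both sides of the cut. For $s>0$, we obtain
\[
\nu_k^*(s)=\frac1{2\pi i}\int_{\sigma_q^-}^{\sigma_q^+}\frac{\nu_k^*(y+0i)-\nu_k^*(y-0i)}{y-s}\,dy=\frac{a_k}\pi\int_0^\pi\frac{J_k(\theta)}{s-s(\theta)}\,d\theta .
\]
By uniqueness of Laplace transforms, $\nu_k$ has the density $\frac{a_k}{\pi}\int_0^\pi J_k(\theta)e^{s(\theta)x}\,d\theta$. Since $s(\theta)\leq\sigma_q^+<0$, integrating this density over $(x,\infty)$ gives Equation~\eqref{repM}. \qed

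\section{Proof of Lemma~\ref{lem:kernels}}
\label{app:kernels}

For $\alpha\in(0,\pi)$ and real $v$,
\begin{equation}
\label{sinbound}
|\sin(\alpha-iv)|\geq\Re\sin(\alpha-iv)=\sin\alpha\cosh v .
\end{equation}
Let $h$ be a real number with $0<\phi_j+h<\pi$ for $1\leq j\leq k$. By \eqref{sinbound}, the integrand of Equation~\eqref{defJ} has no pole between the lines $\mathbb R$ and $\mathbb R+ih$, and it decays exponentially at both ends of this strip. We may thus substitute $u=v+ih$:
\begin{equation}
\label{shift}
J_k(\theta)=e^{-kh\cot\theta}\int_{-\infty}^\infty\prod_{j=1}^k\frac{e^{iv\cot\theta}\sin\phi_j}{\sin(\phi_j+h-iv)}\,dv .
\end{equation}
As $\theta\to0$, we have $\cot\theta=1/\theta+O(\theta)$. Equation~\eqref{defphi} shows that $\phi_1\sim\kappa\theta$ and, because $\gamma>\rho$, that $\phi_2\to0$.

For $k=1$, take $h=\pi/2-\phi_1$. The denominator in Equation~\eqref{shift} becomes $\cosh v$, and the classical formula $\int_{-\infty}^\infty e^{ivy}\,dv/\cosh v=\pi/\cosh(\pi y/2)$ yields
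\[
J_1(\theta)=\frac{2\pi\sin\phi_1\,e^{\phi_1\cot\theta}}{1+e^{\pi\cot\theta}}\sim2\pi\kappa e^\kappa\,\theta e^{-\pi/\theta}.
\]

For $k=2$, take $h=2\pi/3$ and let $\theta$ be so small that $\phi_1,\phi_2\leq\pi/6$. Then $\sin\phi_j\leq1/2\leq\sin(\phi_j+h)$, and \eqref{sinbound} and \eqref{shift} give
\[
|J_2(\theta)|\leq e^{-\frac{4\pi}{3}\cot\theta}\int_{-\infty}^\infty\frac{dv}{\cosh^2v}=2e^{-\frac{4\pi}{3}\cot\theta}.
\]
The right-hand side is $o(\theta e^{-\pi/\theta})$. \qed

\end{document}
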